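# The Rates-Distortion Region of Sequential Massive Random Access to Stationary Gaussian Sources: Exact for Two Previous Requests, Undecidable for Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Massive Random Access (SMRA), a source is compressed once. Each client then receives a part of the stored bits, selected according to its previous request. We consider jointly stationary Gaussian sources under quadratic distortion. The requested source is scalar with a bounded spectral density, and the offline encoder sees every possible previous request. For two possible previous requests, we determine all achievable combinations of storage rate, transmission rates and distortions. The region is explicit in terms of three spectral densities, and no degradedness is assumed. When the number of previous requests is part of the input, we show that achievability is undecidable. This holds even for a three-level spectrum, ideally filtered previous requests, one common distortion and unconstrained transmission.

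## 1. Introduction

A server with a very large number of clients cannot re-encode its data for each of them. In SMRA [1, 2], it only forwards some of the bits that it has stored, and the client decodes them with the help of the source it requested before. The standard example is Free Viewpoint Television, where a view is reached from its left or its right neighbor.

For lossless coding, this restriction costs nothing: the storage rate and all transmission rates reach their individual minima together [2]. Dupraz, Maugey, Roumy and Kieffer [1] asked whether this double optimality survives for lossy coding of Gaussian sources with memory. They gave an achievable scheme without a converse. Their scheme ties the distortions of the different clients together, and they left the case of freely chosen distortions open.

This paper studies the whole rates-distortion region for jointly stationary Gaussian sources, and contains two results.

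The first is the exact region for two possible previous requests, with arbitrary correlations and arbitrary distortions. In general there is a trade-off between storage and transmission. All of it is reached by quantizing a filtered combination of the source and of both previous requests, binning the result across frequencies, and adding private refinements. The converse rests on Gaussian hypercontractivity.

The second is that no decidable description of the region exists when the number of previous requests is arbitrary. We encode any matroid into the supports of the spectra, in such a way that a given storage rate is achievable exactly when the matroid is almost entropic.

Section 2 defines the problem and Section 3 reviews known bounds. Section 4 treats two previous requests and gives examples. Section 5 treats many previous requests.

## 2. The lossy SMRA problem

### 2.1 Notations

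Each source of the database is coded separately, so we focus on one requested source $X$. Its possible previous requests are $Y_1,\dots,Y_M$. These letters denote whole two-sided processes, and $\mathbf X^n$ denotes a block of $n$ samples. Client $j$ is the client that holds $Y_j$.

Logarithms are in base 2, and $[t]_+=\max(t,0)$. For a function $f$ on $[0,\pi]$, we write $\langle f\rangle=\frac1\pi\int_0^\pi f$. When $n$ is fixed, $f_i$ is the mean of $f$ over the $i$-th of $n$ equal subintervals of $[0,\pi]$. A process with spectral density $f$ has variance $\langle f\rangle$.

### 2.2 Codes and achievable tuples

**Definition 1 (SMRA code).** A code of length $n$, storage rate $S$ and transmission rates $R_1,\dots,R_M$ consists of:

- an *offline encoder*, which maps $(\mathbf X^n,\mathbf Y_1^n,\dots,\mathbf Y_M^n)$ to a string of $\lfloor nS\rfloor$ bits;
- for each $j$, an *online extractor*, which keeps the bits in a fixed set of at most $nR_j$ positions;
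- for each $j$, a *decoder*, which maps these bits and $\mathbf Y_j^n$ to an estimate $\hat{\mathbf X}_j^n$.

**Definition 2 (rates-distortion region).** The tuple $(S,(R_j,D_j)_j)$ is *achievable* if, for every $\varepsilon>0$ and all large $n$, some code with rates $S+\varepsilon$ and $R_j+\varepsilon$ satisfies $\frac1nE\|\mathbf X^n-\hat{\mathbf X}^n_j\|^2\le D_j+\varepsilon$ for all $j$. The achievable tuples form a closed set $\mathcal R$.

In [1], the stored bits are grouped into only $M$ indices. For $M=2$, the two extracted sets are then disjoint or nested. Disjoint sets give two separate codes, and nested sets correspond to the sections $R_1=S$ and $R_2=S$ of $\mathcal R$. Hence $\mathcal R$ also determines the performance of those codes.

### 2.3 Source model

We assume that $X,Y_1,\dots,Y_M$ are real, centered, jointly Gaussian and jointly stationary. The source $X$ is scalar and has a bounded spectral density. The $Y_j$ may be vector-valued, so that one previous request may consist of several views.

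Let $\lambda_j$ be the spectral density of $X-E[X\mid Y_j]$. In the model of [1], $E[X\mid Y_j]=Y_j$, and $\lambda_j$ is the symbol of the Toeplitz conditional covariance matrix.

For $M=2$, we write
$$
X=E[X\mid Y_j]+G_j+N,\qquad N=X-E[X\mid Y_1,Y_2]. \tag{1}
$$
The process $N$ is independent of $(Y_1,Y_2)$. The process $G_j$ is a function of $(Y_1,Y_2)$ and is independent of $Y_j$. We denote by $\lambda_0$ the spectral density of $N$, so that $G_j$ has density $s_j=\lambda_j-\lambda_0$.

## 3. Known bounds

A client served alone needs the Wyner–Ziv rate [3], given by reverse water-filling:
$$
R_j^{\rm WZ}=\left\langle\left[\tfrac12\log(\lambda_j/\theta_j)\right]_+\right\rangle,\qquad D_j=\langle\min(\lambda_j,\theta_j)\rangle .
$$
Double optimality means that $R_j=R_j^{\rm WZ}$ and $S=\max_jR_j^{\rm WZ}$ are jointly achievable. The scheme of [1] uses one water level $\theta$ for all clients. With its components read as frequencies, its storage rate is
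$$
\left\langle\max_j\left[\tfrac12\log(\lambda_j/\theta)\right]_+\right\rangle. \tag{2}
$$

Minimizing $S$ alone is the problem of Heegard and Berger [4], in Kaspi's version [5] where the encoder sees the side information. Perron, Diggavi and Telatar [6] solved it for memoryless Gaussian sources and two degraded side informations. For an encoder that sees only $X$, Watanabe [7] solved products of two oppositely degraded sources, Unal and Wagner [8] solved several vector Gaussian classes, and Tian and Diggavi [9] solved incremental coding of scalar memoryless Gaussian sources.

With transmission constraints and $M=2$, SMRA is a Gray–Wyner network with side information. Bounds and special cases appear in [10, 11], and complementary side informations are treated in [12]. These results do not give the storage–transmission trade-off for sources with memory and non-degraded previous requests.

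Undecidability results are known for network coding [13] and index coding [14], where receivers may demand different messages. In SMRA all clients want the same Gaussian source under the same distortion measure, so these results do not apply directly.

## 4. The region for two previous requests

For $a,c\ge0$, define at each frequency
$$
\Delta_j(a,c)=\lambda_04^{-a}+\left[\sqrt{s_j4^{-c}}-\sqrt{\lambda_0(1-4^{-a})(1-4^{-c})}\,\right]_+^2 . \tag{3}
$$

**Theorem 3.** *Consider the model of Section 2.3 with $M=2$. Then $\mathcal R$ is the closure of the set of tuples for which there exist integrable functions $a,c_1,c_2,p_1,p_2\ge0$ on $[0,\pi]$ such that, for $j=1,2$,*
$$
\begin{aligned}
R_j&\ge\langle a+c_j+p_j\rangle,\\
S&\ge\langle a+c_j+p_1+p_2\rangle,\\
D_j&\ge\langle 4^{-p_j}\Delta_j(a,c_j)\rangle .
\end{aligned} \tag{4}
$$

Both clients decode one common description. It would cost $a$ bits to a client holding both previous requests. It costs $a+c_j$ bits to client $j$, and leaves it with the error spectrum $\Delta_j$. The function $p_j$ is the rate of a private refinement.

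**Corollary 4.** *Suppose in addition that $\lambda_0,\lambda_1,\lambda_2$ are constant on each of $K$ equal bands. Then the five functions may be taken constant on each band, and no closure is needed. For rational data, membership in $\mathcal R$ is decidable.*

### 4.1 Two lemmas

The first lemma is a form of the classical asymptotic diagonalization of Toeplitz matrices. Let $Q$ be the symmetric orthogonal matrix with entries $\sqrt{2/(n+1)}\,\sin(\pi kl/(n+1))$.

**Lemma 5.** *Let $V$ be a centered stationary Gaussian process with bounded spectral density $f$. There is a linear function $\tilde{\mathbf V}$ of $\mathbf V^n$, with independent components $\tilde V_i\sim\mathcal N(0,f_i)$, such that $E\|Q\mathbf V^n-\tilde{\mathbf V}\|^2=o(n)$.*

*Proof.* Let $T_n(f)$ be the Toeplitz matrix with symbol $f$. Put $T=QT_n(f)Q$ and $C=\mathrm{diag}(f_i)$.

For $f=\cos k\omega$, the matrices $T_n(f)$ and $Q\,\mathrm{diag}(f(\frac{i\pi}{n+1}))\,Q$ differ in $O(k)$ bounded entries. Hence $\|T-C\|_1=o(n)$ in trace norm for every cosine polynomial. The maps $f\mapsto T$ and $f\mapsto C$ are linear and positive, with trace $n\langle f\rangle$, so both trace norms are at most $n\langle|f|\rangle$. By density in $L^1$, we get $\|T-C\|_1=o(n)$ for every $f$.

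If $f=0$ almost everywhere, take $\tilde{\mathbf V}=0$. Otherwise $T$ is invertible, and we take $\tilde{\mathbf V}=C^{1/2}T^{-1/2}Q\mathbf V^n$. The mean square error is $\|T^{1/2}-C^{1/2}\|_F^2$, which is at most $\|T-C\|_1$ by the Powers–Størmer inequality [15]. ∎

The second lemma concerns one frequency. Fix $\sigma,s\ge0$, put $\lambda=\sigma+s$, and let $\Delta$ be (3) with $(\lambda_0,s_j)=(\sigma,s)$. For given $(a,c)$, write
$$
u=\sigma4^{-a},\qquad\eta=4^{-c},\qquad g=\sqrt{s(1-\eta)},\qquad\nu=\sqrt{\eta(\sigma-u)} .
$$
When the term inside the bracket of (3) is nonnegative, expanding the square gives
$$
\Delta(a,c)=\lambda-(g+\nu)^2. \tag{5}
$$
For $\sigma,s>0$, define $\underline c(a)\le\overline c(a)\le\infty$ by
$$
4^{\underline c(a)}=1+\frac{s(\sigma-u)}{\sigma^2},\qquad4^{\overline c(a)}=1+\frac s{\sigma-u}.
$$
If $c\ge\overline c(a)$, then $\Delta=u$. If $c\le\overline c(a)$, then (5) holds and can be rewritten as
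$$
\Delta(a,c)=\lambda4^{-a-c}+\frac{\phi(a,c)^2}\sigma,\qquad\phi(a,c)=\sqrt{s\eta(\sigma-u)}-\sigma\sqrt{1-\eta}. \tag{6}
$$
The function $\phi$ increases with $a$ and decreases with $c$. It vanishes at $c=\underline c(a)$.

We use Nelson's hypercontractivity theorem [16] in its entropic form [17]. Let $\Gamma$ be a $2\times2$ positive definite matrix, and let $\kappa_1,\kappa_2\ge0$ satisfy $\Gamma^{-1}\succeq\mathrm{diag}(\kappa_1/\Gamma_{11},\kappa_2/\Gamma_{22})$. Then every law $P$ on $\mathbb R^2$ with marginals $P_1,P_2$ satisfies
$$
\kappa_1D(P_1\|\mathcal N(0,\Gamma_{11}))+\kappa_2D(P_2\|\mathcal N(0,\Gamma_{22}))\le D(P\|\mathcal N(0,\Gamma)). \tag{7}
$$
Yu [18] used hypercontractivity in a related way for the Gray–Wyner network without side information.

**Lemma 6.** *Let $G\sim\mathcal N(0,s)$ and $N\sim\mathcal N(0,\sigma)$ be independent, and let $X=G+N$. Let $A,B$ be random variables with*
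$$
c=I(A;G),\qquad c'=I(A,B;G)<\infty,\qquad d=E(X-E[X\mid A,B])^2 .
$$
*Let $a\le a'<\infty$ satisfy $I(A;N\mid G)\le a$ and $I(A,B;N\mid G)\le a'$. Then there exist $\tilde c\ge c$ and $p\ge0$ such that*
$$
a+\tilde c+p=a'+c'\qquad\text{and}\qquad4^{-p}\Delta(a,\tilde c)\le d .
$$

The lemma leaves $a$ unchanged. This is what allows us to apply it to the two clients separately.

*Proof.* If $\sigma=0$ or $s=0$, take $\tilde c=c'$ and $p=a'-a$, and use the Gaussian distortion-rate bound. Assume now that $\sigma,s>0$. Put $t=a'+c'$, so that $c\le c'\le t-a$.

**Case 1: $t-a\le\underline c(a)$.** We take $\tilde c=t-a$ and $p=0$.

Let $e_G$ and $e_N$ be the errors of the conditional means of $G$ and $N$ given $(A,B)$. Write $e_N=\zeta e_G+e'$, with $e'$ uncorrelated with $e_G$, and put $Ee_G^2=s\eta_1$ and $Ee'^2=u_1$. The distortion-rate bound gives $\eta_1\ge4^{-c'}$. It also gives $u_1\ge\sigma4^{-a'}$, because $e'$ is the error of an estimate of $N$ from $(A,B,G)$.

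The covariance of $(e_G,e_N)$ is at most $\mathrm{diag}(s,\sigma)$. The determinant of the difference is therefore nonnegative, which reads $\zeta^2s\eta_1\le(1-\eta_1)(\sigma-u_1)$. Hence
$$
d=u_1+(1+\zeta)^2s\eta_1\ge u_1+\left[\sqrt{s\eta_1}-\sqrt{(1-\eta_1)(\sigma-u_1)}\right]_+^2\ge\Delta(a',c').
$$
The last step holds because the middle expression is nondecreasing in $u_1$ and $\eta_1$.

Finally, $\phi(a',c')\ge\phi(a,t-a)\ge0$. So (6) applies at both points, and gives $\Delta(a',c')\ge\Delta(a,t-a)$.

**Case 2: $t-a>\underline c(a)$.** We take $\tilde c=\max(c,\underline c(a))$ and $p=t-a-\tilde c$. We have
$$
I(A,B;X)=I(A,B;G,N)-I(A,B;G\mid X)\le t-I(A;G\mid X),
$$
and therefore $d\ge\lambda4^{-t+I(A;G|X)}$. It remains to prove that
$$
\lambda\,4^{I(A;G|X)}\ge4^{a+\tilde c}\Delta(a,\tilde c). \tag{8}
$$
If $c\le\underline c(a)$, the right side equals $\lambda$ by (6). If $c\ge\overline c(a)$, it equals $\sigma4^c$. In that case (8) follows from $c\le I(A;G\mid X)+I(X;G)$ and $I(X;G)=\frac12\log(\lambda/\sigma)$.

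Suppose now that $\underline c(a)<c<\overline c(a)$. We may assume $a>0$, since (8) for $a=0$ follows by letting $a\downarrow0$. Let $\Sigma$ be the covariance of $(X,G)$, and put
$$
w=(g+\nu,\;g)^{\mathsf T},\qquad\Gamma=\Sigma-ww^{\mathsf T}.
$$
Direct computation gives
$$
\Gamma_{11}=\Delta(a,c),\qquad\Gamma_{22}=s\eta,\qquad\Gamma_{12}=s\eta-g\nu,\qquad\det\Gamma=s\eta u .
$$
Thus $\Gamma$ is positive definite, and $\Gamma_{12}>0$ because $c<\overline c(a)$. The vector $\Gamma^{-1}w$ is a positive multiple of
$$
\Sigma^{-1}w=(\nu/\sigma,\;g/s-\nu/\sigma)^{\mathsf T},
$$
whose entries are positive because $a>0$ and $c>\underline c(a)$. Define
$$
\kappa_i=\Gamma_{ii}\frac{(\Gamma^{-1}w)_i}{w_i}>0,\qquad\Psi=\Gamma^{-1}-\mathrm{diag}(\kappa_1/\Gamma_{11},\kappa_2/\Gamma_{22}).
$$
The matrix $\Psi$ has a negative off-diagonal entry and annihilates the positive vector $w$. Hence $\Psi\succeq0$. Evaluating its quadratic form at the first column of $\Gamma$ shows that $\kappa_1\le1$.

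Apply (7) to the centered conditional law of $(X,G)$ given $A$, and average over $A$. Let $\bar\Gamma$ be the mean conditional covariance, and put $\delta=I(A;X,G)-a-c\le0$. We obtain
$$
\kappa_1\left[I(A;X)-\tfrac12\log\frac\lambda{\Delta(a,c)}\right]+\kappa_2\left[I(A;G)-c\right]\le\delta+\frac{\log e}2\,\mathrm{tr}\,\Psi(\bar\Gamma-\Gamma).
$$
The second bracket is zero. Since $\bar\Gamma\preceq\Sigma$, the trace is at most $w^{\mathsf T}\Psi w=0$. Substituting $I(A;X)=a+c+\delta-I(A;G\mid X)$ gives
$$
\kappa_1\left[a+c-\tfrac12\log\frac\lambda{\Delta(a,c)}-I(A;G\mid X)\right]\le(1-\kappa_1)\delta\le0,
$$
which is (8). ∎

### 4.2 Proof of the converse

**Decomposition of the code.** Consider a code of length $n$, with rates $S,R_1,R_2$ and distortions at most $D_1,D_2$. Let $B_0$ be the bits extracted for both clients, and $B_j$ those extracted for client $j$ only. Their lengths $nr_0,nr_1,nr_2$ satisfy $r_0+r_j\le R_j$ and $r_0+r_1+r_2\le S$.

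Let $Y=(Y_1,Y_2)$, and apply Lemma 5 to the processes $G_j$ and $N$ of (1). The vector $\tilde{\mathbf G}_j$ is a function of $Y$ and is independent of $Y_j$. The vector $\tilde{\mathbf N}$ is independent of $Y$.

**Reduction to one component.** Put $A_{ji}=(B_0,Y_j,\tilde G_{j,1},\dots,\tilde G_{j,i-1})$, and define
$$
\begin{aligned}
a_i&=I(B_0;\tilde N_i\mid Y,\tilde{\mathbf N}^{i-1}),&c_{ji}&=I(A_{ji};\tilde G_{j,i}),\\
a'_{ji}&=I(B_0,B_j;\tilde N_i\mid Y,\tilde{\mathbf N}^{i-1}),&c'_{ji}&=I(A_{ji},B_j;\tilde G_{j,i}).
\end{aligned}
$$
The number $a_i$ does not depend on $j$, and $a_i\le a'_{ji}$.

The pair $(A_{ji},\tilde G_{j,i})$ is a function of $(B_0,Y)$, and $\tilde N_i$ is independent of $(Y,\tilde{\mathbf N}^{i-1})$. It follows that $I(A_{ji};\tilde N_i\mid\tilde G_{j,i})\le a_i$. In the same way, $I(A_{ji},B_j;\tilde N_i\mid\tilde G_{j,i})\le a'_{ji}$. Lemma 6 applies with $(A,B)=(A_{ji},B_j)$, and provides numbers $\tilde c_{ji}$ and $p_{ji}$.

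**Rate computation.** By the chain rule,
$$
\begin{aligned}
\sum_i(a_i+\tilde c_{ji}+p_{ji})&=I(B_0,B_j;\tilde{\mathbf G}_j\mid Y_j)+I(B_0,B_j;\tilde{\mathbf N}\mid Y)\\
&\le I(B_0,B_j;Y\mid Y_j)+H(B_0,B_j\mid Y)\le n(r_0+r_j).
\end{aligned}
$$
Since $\tilde c_{ji}\ge c_{ji}$, we also have
$$
\begin{aligned}
\sum_ip_{ji}&\le\sum_i(c'_{ji}-c_{ji}+a'_{ji}-a_i)\\
&=I(B_j;\tilde{\mathbf G}_j\mid B_0,Y_j)+I(B_j;\tilde{\mathbf N}\mid B_0,Y)\le H(B_j\mid B_0,Y_j)\le nr_j .
\end{aligned}
$$
View $a_i$, $\tilde c_{ji}$ and $p_{ji}$ as step functions on $[0,\pi]$. The first bound is the constraint on $R_j$ in (4). Adding to it the second bound for the other client gives the constraint on $S$.

**Distortion computation.** The vector $Q(\hat{\mathbf X}_j^n-E[\mathbf X^n\mid Y_j])$ is a function of $(B_0,B_j,Y_j)$. By Lemma 5, it estimates $\tilde{\mathbf G}_j+\tilde{\mathbf N}$ with distortion at most $D_j+o(1)$. Hence
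$$
\frac1n\sum_i4^{-p_{ji}}\Delta(a_i,\tilde c_{ji})\le D_j+o(1),
$$
where the $i$-th term is evaluated at the means of $\lambda_0$ and $s_j$ over the $i$-th subinterval.

These means converge to $\lambda_0$ and $s_j$ in $L^1$. Moreover, (3) is uniformly continuous in $(\lambda_0,s_j)$ on bounded sets, uniformly in $(a,c)$. So the last constraint of (4) holds up to $o(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ in Definition 2 proves the converse. ∎

### 4.3 Proof of achievability

**Test-channel.** Fix five functions as in (4). Without changing the distortions or increasing the rates, we may assume that:

- $a=0$ where $\lambda_0=0$, $c_j=0$ where $s_j=0$, and $p_j=0$ where $\Delta_j=0$;
- the term inside the bracket of (3) is nonnegative, by lowering $c_j$ if necessary.

Choose nonnegative functions $\beta,\alpha_j,\gamma_j$ such that
$$
1+\beta^2\lambda_0=4^a,\qquad4^a+\alpha_j^2s_j=4^{a+c_j},\qquad1+\gamma_j^2\Delta_j=4^{p_j}.
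$$
We may assume that they are bounded. Indeed, setting all parameters to zero where one of them exceeds a large constant lowers the rates, and changes the distortions arbitrarily little.

Consider first the scalar model
$$
W^\circ=\alpha_jG+\beta N+Z,\qquad U^\circ=\gamma_j(G+N)+Z', \tag{9}
$$
where $G,N,Z,Z'$ are independent Gaussian variables of variances $s_j,\lambda_0,1,1$. The variance of $W^\circ$ is $4^{a+c_j}$. After normalization, its covariances with $G$ and $N$ are $g$ and $\nu$. By (5), $\mathrm{Var}(G+N\mid W^\circ)=\Delta_j$. Hence
$$
\mathrm{Var}(U^\circ\mid W^\circ)=4^{p_j},\qquad\mathrm{Var}(G+N\mid W^\circ,U^\circ)=4^{-p_j}\Delta_j .
$$

We now realize (9) for both clients at once. Given $\varepsilon>0$, choose outputs $L_j$ and $P_j$ of finite-length filters applied to $Y_j$. They are chosen so that $L_1+L_2$ approximates $E[X\mid Y_1,Y_2]$, and $P_j$ approximates $E[X\mid Y_j]$, within mean square error $\varepsilon^2$. We set them to zero at the boundedly many positions where they depend on samples outside the block.

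In the coordinates given by $Q$, define
$$
\begin{aligned}
W_i&=\alpha_{1,i}L_{2,i}+\alpha_{2,i}L_{1,i}+\beta_i(X_i-L_{1,i}-L_{2,i})+Z_i,\\
U_{j,i}&=\gamma_{j,i}X_i+Z_{j,i},
\end{aligned}
$$
with independent standard Gaussian noises. Let $\mathbf V=(\mathbf X^n,\mathbf Y_1^n,\mathbf Y_2^n)$.

**Distortion and rate computation.** Client 1 knows $P_1$ and $L_1$. Moreover $L_2=(L_1+L_2-P_1)+(P_1-L_1)$, and the first term approximates $G_1$. After subtracting functions of $\mathbf Y_1^n$, the vectors $(Q\mathbf X^n,\mathbf W,\mathbf U_1)$ therefore follow (9) componentwise, with inputs $\tilde{\mathbf G}_1$ and $\tilde{\mathbf N}$. This holds up to a total mean square error $O(\varepsilon^2n)+o(n)$. The same is true for client 2.

Use the linear estimators of (9), whose coefficients are bounded. Bound each conditional differential entropy by a sum of Gaussian entropies. For large $n$, this gives
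$$
\begin{aligned}
I_j&:=\tfrac1nI(\mathbf V;\mathbf W\mid\mathbf Y_j^n)\le\langle a+c_j\rangle+O(\varepsilon),\\
I'_j&:=\tfrac1nI(\mathbf V;\mathbf U_j\mid\mathbf W,\mathbf Y_j^n)\le\langle p_j\rangle+O(\varepsilon).
\end{aligned}
$$
It also shows that $E[\mathbf X^n\mid\mathbf W,\mathbf U_j,\mathbf Y_j^n]$ has distortion at most $D_j+O(\varepsilon)$.

**Random code generation.** We omit integer parts. Draw $2^{I(\mathbf V;\mathbf W)+n\varepsilon}$ independent copies of $\mathbf W$. Give each of them an independent uniform label of $n(\max_jI_j+3\varepsilon)$ bits. For each $j$, draw a private codebook of $2^{n(I'_j+\varepsilon)}$ independent copies of $\mathbf U_j-E[\mathbf U_j\mid\mathbf W,\mathbf Y_j^n]$.

**Encoding.** We use the likelihood encoder [19]. It selects a common codeword $\mathbf w$ with probability proportional to the likelihood of the observed $\mathbf v$. It then shifts the $j$-th private codebook by $E[\mathbf U_j\mid\mathbf w,\mathbf y_j]$, and selects a codeword from it in the same way, conditionally on $(\mathbf w,\mathbf y_j)$.

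The label and the two private indices are stored. Extractor $j$ keeps the first $n(I_j+3\varepsilon)$ bits of the label, together with the $j$-th private index. The rates are those of (4), up to $O(\varepsilon)$.

**Decoding.** Client $j$ looks for the unique common codeword that matches its label bits and whose information density with $\mathbf y_j$ is at least $I(\mathbf W;\mathbf Y_j^n)-n\varepsilon$. It then recovers its private codeword and computes the conditional mean of $\mathbf X^n$. It projects the result on the ball of squared radius $n(\mathrm{Var}X+1)$.

**Probability of error.** Each information density involved is a sum of at most $n$ independent terms, one for each canonical correlation. Each term has variance at most $(\log e)^2$.

The soft-covering lemma [20] states that, for $J$ independent codewords and any $t$, the expected total variation between the induced law and the target law is at most $\Pr(\text{information density}>t)+\frac12\sqrt{2^t/J}$. Apply it to the common stage and then to the $j$-th private stage. Up to $o(1)$ in total variation, we may assume that these two indices are uniform and that $(\mathbf V,\mathbf W,\mathbf U_j)$ has the test-channel law.

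The true codeword then passes the test with probability $1-o(1)$. The other common codewords are independent of $\mathbf Y_j^n$, so the expected number of false candidates is at most
$$
2^{I(\mathbf V;\mathbf W)+n\varepsilon}\cdot2^{-I(\mathbf W;\mathbf Y_j^n)+n\varepsilon}\cdot2^{-n(I_j+3\varepsilon)}=2^{-n\varepsilon}.
$$
The source and the estimation error have bounded covariance matrices, so their normalized squared norms concentrate. Thus both distortions are at most $D_j+O(\varepsilon)$ with probability $1-o(1)$. Fix codebooks, labels and encoder randomness with this property. Thanks to the projection, the remaining event contributes $o(1)$ to the expected distortions. This completes the proof of Theorem 3. ∎

*Proof of Corollary 4.* In the converse, take $n$ to be a multiple of $K$. Apply Lemma 6 once per band and client, with a uniformly random index of that band included in $A$, and with $a,a'$ the band averages. This gives constant parameters on each band. They are bounded in terms of $S$ and $K$, so we can pass to the limit.

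For rational data, the constraints are then semialgebraic in the variables $4^{-a},4^{-c_j},4^{-p_j}$, with algebraic coefficients. Their feasibility is decidable by Tarski's theorem. ∎

### 4.4 Examples

**Interpolable view.** Suppose that the two previous requests together determine $X$, so that $\lambda_0=0$. Then $\Delta_j=\lambda_j4^{-c_j}$, and we may take $a=p_1=p_2=0$. Double optimality holds for all spectra and all pairs of positive distortions, as for the memoryless complementary side informations of [12].

**Mirrored spectra.** Let $X$ be white with variance $\Lambda>1$. Let $(\lambda_1,\lambda_2)=(\Lambda,1)$ on one half of the frequencies and $(1,\Lambda)$ on the other half, and let $\lambda_0=1$. Take $D_1=D_2=D\in(0,1)$. Both clients have
$$
R^{\rm WZ}=\tfrac12\log\tfrac1D+\tfrac14\log\Lambda .
$$
Suppose that $R_1=R_2=R^{\rm WZ}$, and apply Corollary 4. We always have $\Delta_j\ge\lambda_j4^{-a-c_j}$, and the water-filling allocation is unique. Hence equality holds on each band, and $a+c_j+p_j=\frac12\log(\lambda_j/D)$.

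On each band, the client with $\lambda_j=1$ forces $a\le\frac12\log\frac1D$. By (6), the other client must have $c_j=\underline c(a)$. The private rates are smallest when $a$ is largest, and the minimum storage rate is
$$
S=R^{\rm WZ}+\tfrac14\log\frac1{1-D+D/\Lambda}.
$$
So double optimality fails. The overhead stays bounded as $\Lambda\to\infty$, whereas that of (2) is $\frac14\log\Lambda$. For $\Lambda=16$ and $D=1/2$, we get $R^{\rm WZ}=1.5$ and $S\approx1.73$, against $2.5$ for (2).

A small excess in transmission reduces the storage further. On each band, increase by $t$ the value of $c_j$ for the client with $\lambda_j=\Lambda$. By (6), its private rate can then be lowered by $t-O(t^2)$ at the same distortion. The transmission rates grow by $O(t^2)$, while the storage rate falls by $t/2-O(t^2)$.

## 5. The region for many previous requests

A *band instance* is defined as follows. Split $[0,\pi]$ into $K$ equal bands, and let $X$ have a positive integer spectral density $v_e$ on band $e$. Write $X=\sum_eX_e$ for the decomposition of $X$ into independent band components. Each previous request is $Y_j=\sum_{e\in C_j}X_e$ for a given set $C_j$ of bands.

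**Theorem 7.** *No algorithm decides, given a band instance with any number $M$ of previous requests and given rational numbers $S$ and $D$, whether the tuple with $R_j=S$ and $D_j=D$ for all $j$ is achievable. This remains true when the $v_e$ take only three values.*

In the instances constructed below, $Y_j$ and $X-Y_j$ are independent and have positive definite Toeplitz covariance matrices, as in [1]. Every client may read the whole bitstream, so the number of indices plays no role.

A set function on a finite set $E$ is *almost entropic* if it is a limit of functions $A\mapsto H(\xi_A)$, where $(\xi_e)_{e\in E}$ are finite-valued random variables. These functions form a closed convex cone. We use three facts about them.

- **(F1)** It is undecidable whether an integer-valued set function is almost entropic (Yashfe [21]).
- **(F2)** An integer polymatroid is almost entropic if and only if its free expansion, which is a matroid computable from it, is almost entropic (Matúš [22]).
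- **(F3)** If $h$ is almost entropic, then so is its tight part $h^\downarrow(A)=h(A)-\sum_{e\in A}\,[h(E)-h(E\setminus e)]$ (Matúš and Csirmaz [23]).

By (F1) and (F2), it suffices to build from any matroid a tuple that is achievable if and only if the rank function is almost entropic. Reductions from matroids to index coding go back to [24, 25]. Here the individual demands of those reductions have to be imitated by a single quadratic distortion.

### 5.1 Construction

Let the matroid have ground set $E$ of size $m$, rank function $\mathrm{rk}$, and nullity $\tau(A)=|A|-\mathrm{rk}(A)$. Put $\ell=\tau(E)$. A matroid with $\ell=0$ is the entropy function of independent bits, so we assume $\ell\ge1$. Put $\mu=4m+1$ and $q=\mu\ell+4m$.

There are $K=m+\ell+q$ bands:

- $m$ *element* bands of density $4$, indexed by $E$;
- $\ell$ *strong* bands of density $4\mu$;
- $q$ *padding* bands of density $1$.

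We describe each client by the bands that it lacks.

- For each basis $B$, one client lacks $E\setminus B$ and the first $q-\ell$ padding bands.
- For each flat $F$ with $\tau(F)\ge1$, one client lacks $E\setminus F$, the first $\tau(F)$ strong bands, and the first $q-\mu\tau(F)-4|E\setminus F|$ padding bands.

We set $S=\ell/K$ and $D=q/K$.

### 5.2 Proof of achievability

Assume that $\mathrm{rk}$ is almost entropic, and fix $\varepsilon>0$.

**Test-channel.** Take independent copies of an approximate representation of $\mathrm{rk}$, and compress each variable separately. For large $L$, this gives variables $\xi_e\in\{0,1\}^L$ such that $|H(\xi_A)-L\,\mathrm{rk}(A)|\le\varepsilon L$ for all $A\subseteq E$.

Consider first an ideal model. Band $e$ consists of i.i.d. $\mathcal N(0,v_e)$ samples, and each client knows its bands exactly. On each element band and each strong band, quantize $L$ samples to an index $J_e\in\{0,1\}^L$. We use a nearest-neighbor quantizer with distortion at most $v_e/4+\varepsilon$. With $\xi$ independent of $J=(J_e)_e$, define
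$$
U=\big((J_e\oplus\xi_e)_{e\in E},\;(J_e)_{e\text{ strong}}\big).
$$
A client whose known element bands form the set $A$ lacks $\tau(A)$ strong bands. Therefore
$$
I(U;J\mid\text{known indices})\le L\tau(A)+H(\xi_A)+L(m-|A|)-H(\xi_E)\le L(\ell+2\varepsilon).
$$
For the client of a basis $B$, we also have
$$
H(J\mid U,\text{known indices})\le H(\xi_E\mid\xi_B)\le2\varepsilon L .
$$

**Encoding and decoding.** Apply Wyner–Ziv coding to the discrete memoryless source $J$, with one codebook for $U$ and one binning for all clients, as in [4]. At rate $L(\ell+3\varepsilon)$, every client recovers the selected codeword with high probability, and hence the strong indices. A further binning of $J$ at rate $3\varepsilon L$ lets the basis clients recover all the indices.

**Distortion and rate computation.** The storage rate is $(\ell+6\varepsilon)/K$. Up to $O(\varepsilon)$, a basis client has distortion $1$ on each of its $q$ missing bands. A flat client has distortion $\mu$ on each missing strong band, and it outputs zero on its other missing bands. In both cases the overall distortion is $q/K+O(\varepsilon)$.

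To return to the stationary model, fix one such code of finite length. Let $\tilde{\mathbf X}$ be given by Lemma 5, and apply the code to successive groups of its components. Boundedly many components are left over, and they are ignored.

On the bands of $C_j$, the vector $Q\mathbf Y_j^n$ differs from $\tilde{\mathbf X}$ by $o(n)$ in mean square, by Lemma 5 applied to $X$ and to $X-Y_j$. The client uses $Q\mathbf Y_j^n$ both as its output on these bands and to compute its known indices. The boundaries of the quantizer cells have probability zero, so the expected fraction of groups with a wrong index tends to zero. The outputs on the missing bands are bounded, so the distortion changes by $o(1)$. The tuple is achievable. ∎

### 5.3 Proof of the converse

Assume that the tuple is achievable. Take a sequence of codes approaching it, with $n$ a multiple of $K$, and let $W$ be the stored string. Along a subsequence, the limits
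$$
\iota(A\mid C)=\lim\frac Kn\,I(W;\mathbf X_A^n\mid\mathbf X_C^n)\le\ell
$$
exist for all disjoint sets $A,C$ of bands. Here $\mathbf X_A^n=(\mathbf X_e^n)_{e\in A}$.

These limits obey the chain rule. Since the band components are independent, $\iota(A\mid C)$ is nondecreasing in $C$, and $\iota(A\mid C)\ge\sum_{e\in A}\iota(e\mid C)$. Apply Lemma 5 to each $X_e$, and then the Gaussian distortion-rate bound. For a client that knows the bands $C$, this gives
$$
\sum_{e\notin C}v_e4^{-\iota(e|C)}\le q. \tag{10}
$$

Let $T$ be the set of strong and padding bands, and put $f(A)=\iota(A\mid T)$ for $A\subseteq E$. The function $f$ is nondecreasing and supermodular, with values in $[0,\ell]$. We show that $f=\tau$. We use the inequality $4^{-t}\ge1-t\ln4$, which is strict for $t\ne0$.

**Basis clients.** For the client of $B$, the left side of (10) is at least
$$
q+\Big(\ell-\sum_{e\notin C}\iota(e\mid C)\Big)\ln4\ge q .
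$$
So equality holds term by term, and $\iota(e\mid C)=1$ for every $e\in E\setminus B$.

Consequently, adding an element to a superset of $B$ increases $f$ by at least $1$. Since $|E\setminus B|=\ell$ and $0\le f\le\ell$, it follows that
$$
f(B\cup A)=|A\setminus B|\qquad\text{for all }A\subseteq E. \tag{11}
$$
Choosing for $B$ an extension of a maximal independent subset of $A$ gives $f(A)\le\tau(A)$.

**Flat clients.** Let $F$ be a flat, and put $\delta=\tau(F)-f(F)\ge0$. If $\tau(F)=0$, then $\delta=0$. Otherwise, consider the client of $F$.

For $e\in E\setminus F$ we have $\tau(F\cup e)=\tau(F)$, and so
$$
\iota(e\mid C)\le f(F\cup e)-f(F)\le\delta .
$$
By the chain rule and $f(E)=\ell$,
$$
\sum_{e\in T\setminus C}\iota(e\mid C)\le\ell-\iota(E\setminus F\mid F\cup T)=f(F)=\tau(F)-\delta .
$$
The left side of (10) is therefore at least
$$
q+\Big(\mu\tau(F)-\mu\sum_{e\in T\setminus C}\iota(e\mid C)-4m\delta\Big)\ln4\ \ge\ q+(\mu-4m)\,\delta\ln4 .
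$$
Hence $\delta=0$.

**Arbitrary sets.** Let $F$ be the closure of $A$, and let $B$ be a basis extending a maximal independent subset of $A$. Then $F\setminus A$ is disjoint from $B$. By supermodularity and (11),
$$
f(F)-f(A)\le f(B\cup F)-f(B\cup A)=|F\setminus A| .
$$
Thus $f(A)\ge\tau(F)-|F\setminus A|=\tau(A)$, and $f=\tau$.

**Recovery of the matroid.** For $e\in E$, quantize $\mathbf X_e^n$ to a finite-valued variable $\xi_e$. Choose the quantizers so finely that $I(W;\xi_A\mid\mathbf X_T^n)$ is within one bit of $I(W;\mathbf X_A^n\mid\mathbf X_T^n)$ for every $A$. The function
$$
h_n(A)=\frac KnH(\xi_A\mid W,\mathbf X_T^n)=\frac Kn\sum_{e\in A}H(\xi_e)-\frac KnI(W;\xi_A\mid\mathbf X_T^n)
$$
is a positive multiple of an average of entropy functions, so it is almost entropic. By (F3), so is $h_n^\downarrow$.

The map $h\mapsto h^\downarrow$ is linear and vanishes on additive functions. Therefore $h_n^\downarrow\to(-\tau)^\downarrow=\mathrm{rk}^\downarrow$. Finally, $\mathrm{rk}-\mathrm{rk}^\downarrow$ is additive and nonnegative, so it is the entropy function of independent variables. Hence $\mathrm{rk}$ is almost entropic. This completes the proof of Theorem 7. ∎

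## 6. Conclusion

For a scalar Gaussian source with bounded spectral density and two jointly stationary previous requests, we determined the SMRA rates-distortion region under quadratic distortion. The two distortions can be chosen freely, and storage can be traded against transmission. When the number of previous requests is unbounded, membership in the region is undecidable, even with one common distortion.

Theorem 7 concerns exact membership, and it does not exclude algorithms that approximate the region. The case of a fixed number $M\ge3$ of previous requests is not settled here.
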